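# A Short Convergence Proof for the Proximal Quasi-Newton Method over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns ManPQN, the nonmonotone proximal quasi-Newton method of Wang and Yang for composite optimization over the Stiefel manifold. They proved that its accumulation points are stationary, and that it converges linearly when a Hessian condition holds at one of them. We give a short, self-contained proof of both results, based on two inequalities for the optimal value of the subproblem. The proof also lowers the constant in the Hessian condition from 5 to 2, and an example shows that 2 is best possible.

## 1 Introduction

We study the composite problem

$$
\min_{X\in\mathcal M}\ F(X):=f(X)+h(X),\qquad \mathcal M:=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1.1}
$$

in which $f$ is smooth, $h$ is convex and possibly nonsmooth, and $\mathcal M$ is the Stiefel manifold. Sparse principal component analysis and the compressed modes problem both have this form, with $f$ quadratic and $h$ a multiple of the $\ell_1$ norm.

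Chen et al. [3] solve (1.1) by taking a proximal gradient step in the tangent space and retracting it to $\mathcal M$. Wang and Yang [16] equip this method with a quasi-Newton metric, as in Euclidean proximal Newton-type methods [8], and with the nonmonotone line search of Grippo et al. [4]. For the resulting algorithm, ManPQN, they prove that accumulation points are stationary [16, Theorem 4.1]. Under a Hessian condition, they also prove that the iterates converge and that the rate is linear [16, Theorems 4.2 and 4.3, Corollary 4.2]. These local results are invoked again in [17].

Their global argument uses a backward induction through the line search window, for which they refer to [18]. Their local argument first proves quadratic growth of $F$ with the help of a distance comparison from [13]. It then deduces convergence of the iterates from a lemma in [10]. Finally, following [5], it obtains the rate from two nested case distinctions.

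The same line search has recently been analyzed under the Kurdyka–Łojasiewicz property. The frameworks of Qian et al. [12] and Liu et al. [9] also begin with the backward induction, and they require a relative error bound on subgradients. Closest to our global argument is the work of Jia and Wang [6] on the Euclidean proximal gradient method with a locally Lipschitz gradient. After carrying out the backward induction, they show that the reference value decreases sufficiently over every full window [6, Proposition 5.1].

Our contribution is a proof of the above results of [16] that follows one quantity: the gap $\Delta_k$ between the reference value $F(X_{l(k)})$ of the line search and the optimal value of the subproblem. For some positive constants $\beta,\theta,\zeta$, we show that

$$
F(X_{l(k)})-F(X_{k+1})\ge\beta\Delta_k,\qquad
\Delta_k\ge\theta\big(F(X_{l(k)})-F(X^*)\big)+\zeta\|X_k-X^*\|^2 .
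$$

The first inequality holds at every iteration and yields global convergence. The second holds near a point $X^*$ satisfying the Hessian condition, and it yields convergence of the iterates and the rate together. The backward induction, the quadratic growth lemma, the results of [10, 13] and the case distinctions are no longer needed. No lemma of [16] is assumed.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proofs. Section 5 shows that our Hessian condition is sharp, and Section 6 concludes.

## 2 Notations and Preliminaries

We use the inner product $\langle U,V\rangle={\rm tr}(U^\top V)$ and its norm. The tangent space at $X\in\mathcal M$ is ${\rm T}_X\mathcal M=\{V:X^\top V+V^\top X=0\}$. The orthogonal projection onto it is

$$
P_XZ=Z-\tfrac12X(X^\top Z+Z^\top X),
$$

which is continuous in $X$, and ${\rm grad}f(X)=P_X\nabla f(X)$.

**Definition 2.1 (Retraction [1]).** A retraction is a smooth map ${\bf R}:{\rm T}\mathcal M\to\mathcal M$ whose restrictions ${\bf R}_X$ to the tangent spaces satisfy ${\bf R}_X(0)=X$ and ${\rm D}{\bf R}_X(0)={\rm id}$.

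The differential of $(X,V)\mapsto(X,{\bf R}_X(V))$ at $(X^*,0)$ is block triangular with identity diagonal blocks. By the inverse function theorem, for $X$ near $X^*$ there is a vector ${\bf R}_X^{-1}(X^*)\in{\rm T}_X\mathcal M$ that ${\bf R}_X$ maps to $X^*$, and it tends to $0$ as $X\to X^*$.

**Proposition 2.1 ([2]).** *There are $M_1,M_2>0$ such that, for all $X\in\mathcal M$ and $V\in{\rm T}_X\mathcal M$,*

$$
\|{\bf R}_X(V)-X\|\le M_1\|V\|,\qquad \|{\bf R}_X(V)-X-V\|\le M_2\|V\|^2.\tag{2.1}
$$

*Proof.* On the compact part of ${\rm T}\mathcal M$ where $\|V\|\le1$, use Taylor's theorem. For $\|V\|>1$, use $\|{\bf R}_X(V)-X\|\le2\sqrt r$. ∎

**Definition 2.2 (Stationary point [3, 16]).** A point $X\in\mathcal M$ is stationary for (1.1) if

$$
0\in{\rm grad}f(X)+P_X\,\partial h(X).\tag{2.2}
$$

We use one textbook fact [14, Theorem 27.4]: if $0$ minimizes a convex function $g:\mathbb R^{n\times r}\to\mathbb R$ over the subspace ${\rm T}_X\mathcal M$, then $0\in P_X\,\partial g(0)$.

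## 3 The ManPQN Algorithm

Fix $X_0\in\mathcal M$, numbers $\gamma,\sigma\in(0,1)$ and an integer $m\ge0$. Write $F_k:=F(X_k)$, and let $l(k)$ be an index maximizing $F_j$ over $\max\{0,k-m\}\le j\le k$. The function

$$
\psi_k(V):=f(X_k)+\langle\nabla f(X_k),V\rangle+h(X_k+V),\qquad V\in\mathbb R^{n\times r},
$$

is convex, and $\psi_k(0)=F_k$.

**Algorithm 1 (ManPQN [16]).** For $k=0,1,\dots$:

1. Choose a symmetric positive definite operator $\mathcal B_k$ on ${\rm T}_{X_k}\mathcal M$. With $\|V\|_{\mathcal B_k}^2:=\langle V,\mathcal B_k[V]\rangle$, compute the minimizer $V_k$ of
$$
E_k:=\min_{V\in{\rm T}_{X_k}\mathcal M}\Big\{\psi_k(V)+\tfrac12\|V\|_{\mathcal B_k}^2\Big\}.\tag{3.1}
$$
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ for which
$$
F({\bf R}_{X_k}(\alpha V_k))\le F_{l(k)}-\tfrac12\sigma\alpha\|V_k\|_{\mathcal B_k}^2.\tag{3.2}
$$
3. Set $X_{k+1}={\bf R}_{X_k}(\alpha_kV_k)$.

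The objective in (3.1) differs from that in [16] only by the constant $f(X_k)$. As in the convergence theorems of [16], the operators $\mathcal B_k$ are arbitrary subject to

$$
\kappa_1\|V\|^2\le\|V\|_{\mathcal B_k}^2\le\kappa_2\|V\|^2\qquad\forall\,V\in{\rm T}_{X_k}\mathcal M,\ \forall\,k,\tag{3.3}
$$

where $\kappa_1,\kappa_2>0$ are constants.

## 4 Convergence Analysis of ManPQN

Taking $V=0$ in (3.1) gives

$$
E_k\le F_k\le F_{l(k)},\qquad\text{and hence}\qquad \Delta_k:=F_{l(k)}-E_k\ge0.\tag{4.1}
$$

We bound $\Delta_k$ from above in Section 4.1 and from below in Section 4.2.

### 4.1 Global Convergence

The standing assumption is the same as in [16].

**Assumption 4.1.** The function $f$ is differentiable and $\nabla f$ is Lipschitz with constant $L>0$. The function $h$ is convex and Lipschitz with constant $L_h$.

With $G:=\max_{X\in\mathcal M}\|\nabla f(X)\|$, put

$$
c:=\frac{(G+L_h)M_2+\frac12LM_1^2}{\kappa_1},\qquad
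\underline\alpha:=\min\Big\{1,\frac{\gamma(1-\sigma)}{2c}\Big\},\qquad
\beta:=\frac{\underline\alpha}{1+2c/\sigma}\in(0,1).
$$

The first lemma says that every step achieves a fixed fraction of $\Delta_k$. Its proof starts from the usual descent estimate for a retraction, as in [3, 16].

**Lemma 4.1.** *Under Assumption 4.1 and (3.3), the line search terminates with $\alpha_k\ge\underline\alpha$, and*

$$
F_{l(k)}-F_{k+1}\ge\beta\Delta_k.\tag{4.2}
$$

*Proof.* Let $\alpha\in(0,1]$, $Y:={\bf R}_{X_k}(\alpha V_k)$ and $q:=\|V_k\|_{\mathcal B_k}^2$. Since $\nabla f$ is $L$-Lipschitz and $\psi_k$ is $(G+L_h)$-Lipschitz, (2.1) and (3.3) give

$$
F(Y)\le\psi_k(Y-X_k)+\tfrac L2\|Y-X_k\|^2\le\psi_k(\alpha V_k)+c\alpha^2q .
$$

By convexity, $\psi_k(\alpha V_k)\le(1-\alpha)F_k+\alpha(E_k-q/2)$. Since $F_k\le F_{l(k)}$, we obtain

$$
F(Y)\le F_{l(k)}-\alpha\Delta_k-\big(\tfrac12-c\alpha\big)\alpha q.\tag{4.3}
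$$

Thus (3.2) holds whenever $c\alpha\le(1-\sigma)/2$, and so $\alpha_k\ge\underline\alpha$. Now take $\alpha=\alpha_k\le 1$ in (4.3) and use (3.2):

$$
\underline\alpha\,\Delta_k\le F_{l(k)}-F_{k+1}+c\alpha_kq\le(1+2c/\sigma)\,(F_{l(k)}-F_{k+1}).\qquad∎
$$

The next theorem contains [16, Theorem 4.1]. Its proof carries a decrease forward through one window, a device also used in [6, Proposition 5.1]. Here that device replaces the backward induction.

**Theorem 4.1.** *Under Assumption 4.1 and (3.3), the sequence $\{F_{l(k)}\}$ is nonincreasing with a finite limit $F^*$, and*

$$
\beta^{m+1}\Delta_k\le F_{l(k)}-F^*.\tag{4.4}
$$

*Moreover, $\Delta_k\to0$, $F_k\to F^*$ and $V_k\to0$. Every accumulation point $X^*$ of $\{X_k\}$ is stationary and satisfies $F(X^*)=F^*$.*

*Proof.* Since $F_{k+1}\le F_{l(k)}$, the sequence $\{F_{l(k)}\}$ is nonincreasing. It is bounded below because $\mathcal M$ is compact.

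Fix $k$. For $j\ge k$, (4.2) gives $F_{j+1}\le(1-\beta)F_{l(j)}+\beta E_j$. Since $F_{l(j)}\le F_{l(k)}$ and $E_j\le F_j$, it follows that

$$
F_{l(k)}-F_{j+1}\ge\beta\,(F_{l(k)}-F_j).
$$

Starting from (4.2), we get $F_{l(k)}-F_{k+i}\ge\beta^i\Delta_k$ for all $i\ge1$. Now $l(k+m+1)=k+i$ for some $1\le i\le m+1$, and $F_{l(k+m+1)}\ge F^*$. This proves (4.4).

Hence $\Delta_k\to0$, and (4.1) shows that both $E_k$ and $F_k$ tend to $F^*$. By (3.2) and (3.3),

$$
\tfrac12\sigma\underline\alpha\kappa_1\|V_k\|^2\le F_{l(k)}-F_{k+1}\to0 .
$$

Finally, let $X_k\to X^*$ along a subsequence, so that $F(X^*)=F^*$. Given $V\in{\rm T}_{X^*}\mathcal M$, insert $P_{X_k}V$ into (3.1) and use (3.3). Along the subsequence $P_{X_k}V\to V$, so in the limit

$$
F(X^*)\le f(X^*)+\langle\nabla f(X^*),V\rangle+h(X^*+V)+\tfrac{\kappa_2}2\|V\|^2 .
$$

The right-hand side is convex in $V$ and equals $F(X^*)$ at $V=0$. Thus $0$ minimizes it over ${\rm T}_{X^*}\mathcal M$, which gives (2.2) at $X^*$. ∎

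### 4.2 Locally Linear Convergence

The local analysis needs a second assumption. In it, ${\rm Hess}$ denotes the ordinary Hessian of a function on a tangent space.

**Assumption 4.2.** The function $f$ is of class $C^2$, and some accumulation point $X^*$ of $\{X_k\}$ satisfies

$$
\lambda_{\min}\big({\rm Hess}(f\circ{\bf R}_{X^*})(0)\big)\ge\widetilde\eta>2L_hM_2 .
$$

This is implied by [16, Assumption 4.2], which requires $\widetilde\eta>5L_hM_2$. Put

$$
\delta:=\frac{\widetilde\eta-2L_hM_2}{4},\qquad
\theta:=\min\Big\{1,\frac\delta{\kappa_2}\Big\},\qquad
\zeta:=\frac{\theta\delta}{2M_1^2}.
$$

To bound $\Delta_k$ from below, we test the subproblem along the direction leading to $X^*$, as in [11, 16]. At this step [16] uses only the convexity of $f\circ{\bf R}_{X_k}$. We keep its second-order term, which absorbs both the retraction error and the proximal term. This is why no growth estimate for $F$ is needed.

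**Lemma 4.2.** *Under Assumptions 4.1 and 4.2 and (3.3), there is $\rho>0$ such that $\|X_k-X^*\|\le\rho$ implies*

$$
\Delta_k\ge\theta\big(F_{l(k)}-F(X^*)\big)+\zeta\|X_k-X^*\|^2.\tag{4.5}
$$

*Proof.* The function $(X,V)\mapsto\lambda_{\min}({\rm Hess}(f\circ{\bf R}_X)(V))$ is continuous on ${\rm T}\mathcal M$ and exceeds $2(L_hM_2+\delta)$ at $(X^*,0)$. Recall that ${\bf R}_X^{-1}(X^*)\to0$ as $X\to X^*$. So we can choose $\rho>0$ such that, whenever $\|X_k-X^*\|\le\rho$, the vector $W:={\bf R}_{X_k}^{-1}(X^*)$ is defined and this function exceeds $2(L_hM_2+\delta)$ at $(X_k,sW)$ for all $s\in[0,1]$.

Taylor's theorem for $s\mapsto f({\bf R}_{X_k}(sW))$, and the Lipschitz continuity of $h$ combined with (2.1), give

$$
\begin{aligned}
f(X^*)&\ge f(X_k)+\langle\nabla f(X_k),W\rangle+(L_hM_2+\delta)\|W\|^2,\\
h(X^*)&\ge h(X_k+W)-L_hM_2\|W\|^2 .
\end{aligned}
$$

Adding them yields $\psi_k(W)\le F(X^*)-\delta\|W\|^2$. Insert $\theta W$ into (3.1). By the convexity of $\psi_k$ and $\kappa_2\theta\le\delta$,

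$$
\begin{aligned}
E_k&\le(1-\theta)F_k+\theta\psi_k(W)+\tfrac12\kappa_2\theta^2\|W\|^2\\
&\le(1-\theta)F_{l(k)}+\theta F(X^*)-\tfrac12\theta\delta\|W\|^2 .
\end{aligned}
$$

Since $\|X_k-X^*\|\le M_1\|W\|$ by (2.1), this proves (4.5). ∎

We can now prove the main theorem. It contains [16, Theorems 4.2 and 4.3], with the constant $\mu$ of the latter equal to $1$.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2 and (3.3), $X_k\to X^*$. Moreover, with $\tau:=(1-\beta\theta)^{1/(m+1)}\in(0,1)$, there is an integer $K\ge m$ such that*

$$
F(X_k)-F(X^*)\le\tau^{k-K}\big(F(X_{l(K)})-F(X^*)\big)\qquad\forall\,k\ge K-m.\tag{4.6}
$$

*Proof.* By Theorem 4.1, $F_{l(k)}\ge F^*=F(X^*)$, so both terms on the right of (4.5) are nonnegative. The same theorem gives $\Delta_k\to0$ and $\|X_{k+1}-X_k\|\le M_1\|V_k\|\to0$. Since $X^*$ is an accumulation point, we can choose $K\ge m$ with $\|X_K-X^*\|\le\rho$ and

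$$
\Delta_k\le\zeta\rho^2/4,\qquad\|X_{k+1}-X_k\|\le\rho/2\qquad\forall\,k\ge K.
$$

If $k\ge K$ and $\|X_k-X^*\|\le\rho$, then (4.5) gives $\|X_k-X^*\|\le\rho/2$, and so $\|X_{k+1}-X^*\|\le\rho$. Hence (4.5) holds for all $k\ge K$. In particular, $\zeta\|X_k-X^*\|^2\le\Delta_k\to0$.

For $k\ge K$, (4.2) and (4.5) give

$$
F_{k+1}-F^*\le F_{l(k)}-F^*-\beta\Delta_k\le\tau^{m+1}(F_{l(k)}-F^*).\tag{4.7}
$$

For $K-m\le k\le K$, inequality (4.6) holds because $F_k\le F_{l(K)}$ and $\tau^{k-K}\ge1$. Since $k-m\le l(k)\le k$, (4.7) extends it to all larger indices by induction. ∎

The rate for the iterates, which is [16, Corollary 4.2], follows from the same inequalities.

**Corollary 4.1.** *In the setting of Theorem 4.2, there is $C_K>0$ such that $\|X_k-X^*\|\le C_K\tau^{k/2}$ for all $k\ge K$.*

*Proof.* By (4.5), (4.4) and (4.6), in this order,

$$
\zeta\beta^{m+1}\|X_k-X^*\|^2\le\beta^{m+1}\Delta_k\le F_{l(k)}-F^*\le\tau^{k-m-K}(F_{l(K)}-F^*).\qquad∎
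$$

**Remark 1.** Several ingredients have Euclidean antecedents. The value $E_k$ is a variable metric, tangent space analogue of the forward–backward envelope (see [15]). Inequality (4.5) plays the role of the proximal Polyak–Łojasiewicz inequality of Karimi et al. [7], with an added distance term. The argument that keeps the iterates near $X^*$ is the classical one for sequences with vanishing steps (compare [10]).

## 5 Sharpness of the Hessian Condition

The following example shows that the linear rate can fail when $\widetilde\eta=2L_hM_2$.

Let $n=2$ and $r=1$, and write $X(t)=(\cos t,\sin t)^\top$. Take the retraction ${\bf R}_{X(t)}(sX'(t))=X(t+s)$, for which (2.1) holds with $M_2=1/2$. Let $\mathcal B_k={\rm id}$ and

$$
f(x)=\tfrac12(1-x_1)^2-x_1,\qquad h(x)=|x_1|,\qquad X^*=X(0).
$$

Assumption 4.1 holds with $L=L_h=1$, and ${\rm Hess}(f\circ{\bf R}_{X^*})(0)=1=2L_hM_2$.

Suppose that $X_k=X(t_k)$ with $t_k\in(0,1]$. For $V=sX'(t_k)$ with $s\le0$, the objective in (3.1) equals

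$$
F_k+s(1-\cos t_k)\sin t_k+\tfrac12s^2 .
$$

The point $s=-(1-\cos t_k)\sin t_k<0$ is therefore a local minimizer, and by convexity a global one. Thus $X_{k+1}=X(t_{k+1})$, where

$$
t_{k+1}=t_k-\alpha_k(1-\cos t_k)\sin t_k,\qquad\underline\alpha\le\alpha_k\le1 .
$$

On $(0,1]$ we have $0<(1-\cos t)\sin t\le t^3/2$. Starting from $t_0=1$, we get $t_k\downarrow0$ and $t_{k+1}/t_k\to1$. So $X_k\to X^*$, but the errors $F_k-F(X^*)=\frac12(1-\cos t_k)^2$ are positive and their successive ratios tend to $1$. They are not $O(\tau^k)$ for any $\tau\in(0,1)$.

## 6 Conclusion and Future Work

We have derived the global convergence and the local linear convergence of ManPQN from one upper bound and one lower bound on the gap $\Delta_k$. The local result holds for $\widetilde\eta>2L_hM_2$, and this threshold cannot be lowered for the class of metrics (3.3). Like [16], we assumed that the subproblem (3.1) is solved exactly. It would be useful to find practical stopping rules for the inner solver that preserve the two bounds.
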